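# Frequency Bias Beyond the Kernel Regime: A Speed Limit for Two-Layer Networks on Input of Non-Uniform Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel models predict that a network learns frequency $\kappa$ near an input $x$ in about $\kappa^d/p(x)$ gradient steps, where $p$ is the data density on a domain of dimension $d-1$. We prove that for two-layer ReLU networks this limit is set by the architecture. Our lower bounds allow any width, any initialization, any amount of feature learning, and a separate time-varying step size for each parameter. They require the steps to be stable and to decrease the loss sufficiently. For a typical target of frequency $\kappa$, supported on an interior region of radius $\rho$ and density $p$, the fastest such run takes $\Theta(\rho\kappa^d/p)$ steps. On regions of fixed size, ordinary lazy training is therefore optimal. The lower bound follows from a theorem for arbitrary data distributions, which identifies the exponent of frequency bias with that of half-space discrepancy. In contrast, a three-layer network initialized without labels learns the same targets in one stable step.

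## 1. Introduction

Which functions does gradient descent (GD) find quickly? A widely accepted answer is that networks fit low frequencies long before high ones (Rahaman et al., 2019; Xu et al., 2019). Basri et al. (2020) asked how this bias interacts with non-uniform data. Using the Neural Tangent Kernel (NTK), they proposed that frequency $\kappa$ is learned at $x\in\mathbb S^{d-1}$ in time $\kappa^d/p(x)$. They derived an upper bound of this form on the circle, in terms of the minimal density. They also gave numerical evidence in higher dimension and for deep networks, which behaved almost exactly like shallow ones.

That analysis fixes the kernel of one random initialization. Actual networks can change their kernel during training, move neurons to poorly fitted regions, and use adaptive step sizes. Any of these might remove the factor $\kappa^d$ or the factor $1/p(x)$. It is therefore unclear whether the law describes neural networks or only their linearization.

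We show that with two layers none of these mechanisms removes either factor. Time is counted in stable steps, meaning that the step size times the top eigenvalue of the current tangent kernel is bounded. Some such convention is necessary, since rescaling the weights speeds up gradient flow arbitrarily.

We first express the optimal number of steps for an arbitrary target through its variation with respect to half-spaces (Theorem 1). Our main result, Theorem 2, then applies to every data distribution $\mu$, including finite samples. Let $U$ be a region in the interior of the data, and take any $N$-dimensional space of functions on $U$. All but an exponentially small fraction of them require at least a constant times

$$N^{d/(d-1)}/\mu(U)$$

steps, even if the initialization and step sizes are chosen with knowledge of the target. For frequency $\kappa$ on a ball of radius $\rho$ this is $\rho\kappa^d/p$, and we prove a matching upper bound (Theorem 3).

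We next turn to deep networks. With one more layer, a suitable initialization learns the same targets in a single stable step (Theorem 4). Thus shallow and deep networks have the same bias in the NTK model for different reasons. In shallow networks it is unavoidable, while in deep networks it depends on the initialization.

Two further consequences concern two-layer networks of any width. Fitting Gaussian labels on $n$ interior points takes at least order $n^{d/(d-1)}$ steps. And on rough random targets, feature learning cannot improve the exponent of the learning curve.

## 2. Prior work

The NTK spectrum for uniform data was computed by Basri et al. (2019) and Bietti & Mairal (2019), building on Bach (2017). Bietti & Bach (2021) showed that depth does not change its decay. Velikanov & Yarotsky (2021) and Li et al. (2023) obtained eigenvalue asymptotics for more general distributions. Recent bounds on learning times concern fixed dictionaries (Macià & Nakamura, 2026; Wang & Gu, 2026). Localized features are known to weaken frequency bias (Hong et al., 2022; Dolean, 2026), and our three-layer construction uses this idea.

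Two lines of work are closest to our lower bound. Wojtowytsch & E (2020) used the dissipation of the loss to bound the growth of the Barron norm under mean-field gradient flow, and deduced slow convergence for some Lipschitz targets. Zhang et al. (2023) also studied slow learning of high frequencies under shallow gradient flow. Such bounds depend on the scale of the parameters. Separately, Mulayoff et al. (2021) and Nacson et al. (2023) showed that the sharpness of a minimum controls a weighted variation norm of the network, and the latter derived a depth separation for stable minima. Liang et al. (2025) related that weight to half-space depth. We combine the two ideas along the training path, and apply sharpness to the tangent features instead of the network itself. This gives a bound that is independent of scale and has the same exponent as the NTK.

The variation with respect to half-spaces is due to Barron (1992), and gated linear features were studied by Fiat et al. (2019). The exponent in Theorem 2 is familiar from discrepancy (Alexander, 1990; Matoušek, 1995) and approximation theory (Makovoz, 1996; Siegel & Xu, 2024). Our proof combines Matoušek's chaining with the Gaussian measure method of Gluskin (1989), Giannopoulos (1997) and Rothvoss (2017).

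Most depth separations concern width or norm in high dimension (Eldan & Shamir, 2016; Parkinson et al., 2024). Ours concerns the number of steps in fixed dimension, with width and norm unrestricted.

## 3. Preliminaries

Let $d\ge2$ and $D=d-1$. Inputs follow a probability measure $\mu$ on the unit ball of $\mathbb R^d$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $|\cdot|$ for the Euclidean norm. Constants $c,C>0$ depend only on $d$ unless stated otherwise.

A two-layer network is a finite sum

$$f_\theta(x)=\sum_j a_j\,\sigma(w_j\cdot x),\qquad \sigma(u)=\max(u,\gamma u),\quad 0\le\gamma<1 .$$

ReLU is the case $\gamma=0$. The *gate* $s_w(x)$ equals $1$ if $w\cdot x>0$ and $\gamma$ otherwise, and serves as the derivative of $\sigma$.

There are two main examples. *Spherical input* lies on $\mathbb S^{d-1}$. *Flat input* has the form $x=(z,1)/\sqrt2$ with $z$ in the unit ball of $\mathbb R^D$, which gives the usual network with biases.

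For a target $y$ the loss is $\Phi(\theta)=\frac12\|f_\theta-y\|^2$. Let $J_\theta$ be the Jacobian, mapping parameter increments to $L^2(\mu)$, so that $\nabla\Phi=J_\theta^*(f_\theta-y)$. For a diagonal matrix $P\succeq0$ of step sizes, the tangent kernel operator and the *sharpness* are

$$K=J_\theta PJ_\theta^*,\qquad S(\theta,P)=\|K\|_{\rm op}.$$

A *run* is any sequence $\theta_{t+1}=\theta_t-P_tq_t$, $0\le t<T$. GD is the case $q_t=\nabla\Phi(\theta_t)$, and *plain GD* also has $P_t=\eta I$. Write $f_t=f_{\theta_t}$, $\Phi_t=\Phi(\theta_t)$ and $e_t=q_t^\top P_tq_t$. Fix $\Lambda\ge3$. The run is

- **stable** if $S(\theta_t,P_t)\le\Lambda$ and $S(\theta_{t+1},P_t)\le\Lambda$ for all $t$;
- **descending** if $\Phi_t-\Phi_{t+1}\ge e_t/\Lambda$ for all $t$.

Linearized GD is unstable when $S>2$, and the analogous Hessian quantity is observed to stay near or below $2$ in practice (Cohen et al., 2021). For GD the second condition is Armijo's rule. We also give a bound without it, and a bound for gradient flow that needs neither condition.

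Finally, put $M_w=\int s_w(x)\,xx^\top d\mu$. Call $w$ *visible* on a set $U$ if $s_w$ is not identically zero on $U$. The set is **$\alpha$-interior** if

$$M_w\succeq\alpha I\quad\text{for every $w$ visible on }U. \tag{1}$$

This condition does not require $U$ itself to be well sampled:

- For flat input with density at least $p_1$ on the shell $0.8\le|z|\le1$, every $U\subset\{|z|\le\frac12\}$ is $cp_1$-interior. Indeed, a half-space meeting $U$ contains a ball of radius $0.1$ in the shell.
- For spherical input with density at least $p_1$ on a set $A=-A$ of positive area, the whole sphere is interior, since $M_w\succeq\frac{p_1}2\int_Axx^\top dx$ for $w\ne0$.
- If $\gamma>0$, every set is interior with $\alpha=\gamma\lambda_{\min}(\int xx^\top d\mu)$.

## 4. Training time of two-layer networks for non-uniform distributions

### 4.1 An expression for the training time

Consider the dictionary

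$$\mathcal D=\{x\mapsto (v\cdot x)\,s_w(x):\ |v|\le1,\ w\in\mathbb R^d\}.$$

The *variation* $V_U(f)$ is the infimum of $r>0$ such that $f/r$ lies in the closed convex hull of $\mathcal D$ in $L^2(\mu|_U)$. We omit $U$ when it is the support of $\mu$.

**Proposition 1.** *If $U$ is $\alpha$-interior, every stable run satisfies*

$$V_U(f_T-f_0)\le\frac{\sqrt{2\Lambda}}{\alpha}\sum_{t<T}\sqrt{e_t}. \tag{2}$$

*If the run is also descending, then*

$$T\ \ge\ \frac{\alpha^2\,V_U(f_T-f_0)^2}{2\Lambda^2\,\Phi_0}. \tag{3}$$

*Every absolutely continuous solution of $\dot\theta=-P(t)\nabla\Phi$ satisfies $\int_0^TS\,dt\ge\alpha^2V_U(f_T-f_0)^2/\Phi_0$.*

The proof is in Appendix A. Informally, a neuron that affects $U$ must also respond to a substantial part of the remaining data, and so it contributes to the top of the spectrum. These contributions are squares and cannot cancel. Stability therefore bounds the total weight of all neurons that can act on $U$.

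The variation also gives an upper bound. Let $T_\epsilon(y)$ be the least length of a stable descending run, of any width and initialization, with $f_0=0$ and $\|f_T-y\|\le\epsilon\|y\|$. Let $V_\epsilon(y)=\inf\{V(f):\|f-y\|\le\epsilon\|y\|\}$.

**Theorem 1.** *Let $y\ne0$ and $0<\epsilon<\frac12$. If the support of $\mu$ is $\alpha$-interior, then*

$$T_\epsilon(y)\ge\frac{\alpha^2}{\Lambda^2}\,\frac{V_\epsilon(y)^2}{\|y\|^2}.$$

*If hyperplanes through the origin are $\mu$-null, then plain GD attains*

$$T_{2\epsilon}(y)\le1+\frac{16}{\epsilon^2}\,\frac{V_\epsilon(y)^2}{\|y\|^2}.$$

The first bound is (3), and the second is proved in Appendix C. For example, the plane wave $\cos(\kappa z_1)$ has variation $O(\kappa)$. On uniform flat input it can be learned in $O(\kappa^2)$ steps in every dimension. We show next that such targets are exceptional.

### 4.2 Time to convergence

For a set $U$ of positive mass, let $\nu=\mu(\cdot\mid U)$.

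**Theorem 2.** *Let $\mu$ be arbitrary, let $U$ be $\alpha$-interior, and let $E\subset L^2(\nu)$ be any subspace of dimension $N$. Draw $g$ uniformly from the unit sphere of $E$. With probability at least $1-Ce^{-cN}$, the following holds simultaneously for all targets, all $b>0$, and all stable runs with $\|f_T-f_0-bg\|_\nu\le b/2$.*

*(a) If the run is descending, then*

$$T\ \ge\ \frac{c\,\alpha^2}{\Lambda^2}\cdot\frac{b^2N^{d/(d-1)}}{\Phi_0}.$$

*(b) If the run is GD and only satisfies $\Phi_t\le\Lambda\Phi_0$, then*

$$T\ \ge\ \frac{c\,\alpha}{\Lambda^{3/2}}\left(\frac{b^2N^{d/(d-1)}}{\Phi_0}\right)^{1/2}.$$

*If the initial residual $y-f_0$ is $bg$ on $U$ and zero elsewhere, then $b^2/\Phi_0=2/\mu(U)$.*

To prove this (Appendix B) we perturb $g$ slightly into a function whose correlation with every element of $\mathcal D$ is $O(N^{-d/(2D)})$. Since that function depends only on $g$, the run may be chosen after seeing $g$.

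The memorization bound of Section 1 is a special case. Take $\mu$ uniform on $n$ distinct points forming an interior set, and let $E$ consist of all functions on them.

We now specialize to frequency. Let the input be flat or spherical, with a density, and use the coordinate $z=(x_1,\dots,x_D)/x_d$. Let $U=\{|z-z_0|\le\rho\}$, where $|z_0|+\rho\le1$. Assume that the density of $z$ on this ball lies between $p$ and $Bp$.

For $\kappa\ge1/\rho$, a *space of frequency $\kappa$ on $U$* is a linear space, of dimension at least $(\kappa\rho)^D/B$, of functions

$$g(x)=|x_d|\,G(z),\qquad \operatorname{supp}G\subset\{|z-z_0|\le\rho\},\qquad \|\nabla^dG\|_{L^2}\le B\kappa^d\|G\|_{L^2}.$$

An example is the span of disjoint translates of a smooth wavelet of diameter about $1/\kappa$. For flat input the factor $|x_d|$ is constant. For spherical input $g$ is even, which is natural because the odd part of a two-layer network without bias is linear.

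**Theorem 3.** *Let $\sigma$ be ReLU, let $U$ as above be $\alpha$-interior, and let $E$ be a space of frequency $\kappa$ on $U$. Constants may depend on $d,B,\alpha,\Lambda$, but not on $\kappa,\rho,p$.*

*(a) For $g$ uniform on the unit sphere of $E\subset L^2(\nu)$, with probability at least $1-Ce^{-c(\kappa\rho)^D}$,*

$$c\,\frac{\rho\,\kappa^d}{p}\ \le\ T_{1/2}(g)\ \le\ C\,\frac{\rho\,\kappa^d}{p}.$$

*(b) For every $g\in E$, plain GD halves the error in $C\kappa^d/p$ stable descending steps from a paired Gaussian initialization of sufficiently large width and scale.*

Thus adapting the network to the data and the target gains only the factor $\rho$ over the NTK law. This factor is the fraction of hyperplanes that meet $U$. The dependence on frequency and density cannot be changed.

### 4.3 Targets that extend over the whole domain

Theorem 2 allows arbitrary labels outside $U$, but gives the factor $1/\mu(U)$ only when the initial loss is of order $b^2\mu(U)$. This restriction disappears for kernels that do not depend on $g$, however they evolve in time.

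**Corollary 1.** *In the setting of Theorem 2, let $K_0,K_1,\dots$ be two-layer tangent kernels of sharpness at most $1$, and let $y_0\in L^2(\mu)$, all chosen independently of $g$. Extend $g$ by zero, and put $r_0=y_0+g$ and $r_{t+1}=(I-K_t)r_t$. If $T\le c\alpha^2N^{d/(d-1)}/\mu(U)$, then $\mathbb E\|r_T\|_\nu^2\ge\frac14-Ce^{-cN}$.*

For unrestricted runs we can determine the best learning curve. Take ReLU and spherical input with density bounded above and below. For $j\ge1$, let $g_j$ be a uniformly random unit vector of $L^2(\mathbb S^{d-1})$ in the span of the even harmonics with degree in $[2^j,2^{j+1})$. Put $y=\sum_j2^{-js}g_j$, where $0<s<d/2$.

**Corollary 2.** *The NTK model attains $\Phi_t=O(t^{-2s/d})$. Almost surely, for every $\beta>2s/d$ and $A>0$ there is $T_0$ such that no stable descending run with $f_0=0$, of any width, satisfies $\Phi_t\le At^{-\beta}$ for all $1\le t\le T_0$.*

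Bordelon et al. (2025) predict that feature learning improves this exponent on hard targets when time is measured along gradient flow. For the networks and targets considered here, no such improvement is possible in stable descending steps.

### 4.4 Spherical input with bias

The two-layer model of Basri et al. (2020) uses both spherical input and a bias, so its input is $(x,1)/\sqrt2\in\mathbb R^{d+1}$. A ReLU can then be active on an arbitrarily small cap, and (1) fails. The lower bound persists as long as the run avoids such neurons.

**Proposition 2.** *In this model, suppose $\nu$ has density at most $B$ on $\mathbb S^{d-1}$, and let $N\ge2$. Restrict to runs in which every neuron visible on $U$ satisfies $M_w\succeq\alpha I$ at every iterate. Then Theorem 2 holds with $N^{d/(d-1)}$ replaced by $N^{d/(d-1)}/\log N$, with probability at least $1-C/N$ and constants depending on $d$ and $B$.*

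The restriction is automatic for $\gamma>0$. For ReLU it cannot be dropped, as the next section shows.

## 5. Deep networks

We now consider three-layer ReLU networks $f_\theta(x)=a^\top\sigma(W_2\,\sigma(W_1x))$. Stable and descending runs are defined as before.

**Theorem 4.** *For every $\mu$ and $0<h<\frac12$ there is a three-layer network of width at most $Ch^{-(d+2)(d-1)}$, with zero initial output, and a step size, both depending only on $\mu$ and $h$, with the following property. For every target $y(x)=|x|\,u(x/|x|)$ with $\|y\|\le1$ and $u$ Lipschitz, the first step of plain GD on all layers is stable and descending, and*

$$\|f_1-y\|\le h\|y\|+4h\operatorname{Lip}(u).$$

The first layer approximates $|x|$. The second uses this value as a threshold to form units supported on narrow cones. A unit in a sparse region then has no contact with the dense regions, so it can be amplified without increasing the sharpness. Appendix E gives the details.

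For the targets of Theorem 3, the Sobolev embedding gives $\operatorname{Lip}(u)\le C\kappa^dp^{-1/2}\|g\|$. Hence a three-layer network of width polynomial in $\kappa$ and $1/p$ halves the error on all of them in one step. Every two-layer network needs order $\rho\kappa^d/p$ steps on almost all of them.

For spherical input with bias, the constant $|x|=1$ is already available to the first layer. The same construction then works with two layers, which explains the restriction in Proposition 2.

## 6. Conclusion

The law $\kappa^d/p(x)$ was found by studying the eigenfunctions of one kernel. We have shown that, on interior regions of fixed size, it is the best rate for typical targets that any stable descending training of a two-layer ReLU network can achieve. A third layer removes the obstruction.

Our bounds do not cover preconditioners that mix different neurons. When the loss may oscillate, we obtain only the square root of the law. Under feature learning, the density factor is proved when the initial error is concentrated in the sparse region. Finally, our three-layer initialization is designed by hand, and it remains open whether training finds such features from a standard one.

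## References

- Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica*.
- Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.
- Barron, A. (1992). Neural net approximation. *Yale Workshop on Adaptive and Learning Systems*.
- Basri, R., Jacobs, D., Kasten, Y., Kritchman, S. (2019). The convergence rate of neural networks for learned functions of different frequencies. *NeurIPS*.
- Basri, R., Galun, M., Geifman, A., Jacobs, D., Kasten, Y., Kritchman, S. (2020). Frequency bias in neural networks for input of non-uniform density. *ICML*.
- Bietti, A., Bach, F. (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- Bietti, A., Mairal, J. (2019). On the inductive bias of neural tangent kernels. *NeurIPS*.
- Bordelon, B., Atanasov, A., Pehlevan, C. (2025). How feature learning can improve neural scaling laws. *ICLR*.
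- Chizat, L., Oyallon, E., Bach, F. (2019). On lazy training in differentiable programming. *NeurIPS*.
- Cohen, J., et al. (2021). Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*.
- Dolean, V. (2026). Spectral bias reduction in local gated architectures. arXiv:2611.10700.
- Eldan, R., Shamir, O. (2016). The power of depth for feedforward neural networks. *COLT*.
- Fiat, J., Malach, E., Shalev-Shwartz, S. (2019). Decoupling gating from linearity. Preprint.
- Giannopoulos, A. (1997). On some vector balancing problems. *Studia Math.*
- Gluskin, E. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.*
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*.
- Hong, Q., Siegel, J., Tan, Q., Xu, J. (2022). On the activation function dependence of the spectral bias of neural networks. Preprint.
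- Li, Y., Yu, Z., Chen, G., Lin, Q. (2023). On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains. arXiv:2305.02657.
- Liang, T., Cloninger, A., Parhi, R., Wang, Y.-X. (2025). Generalization below the edge of stability: the role of data geometry. Preprint.
- Macià, F., Nakamura, S. (2026). Mathematical analysis of one-layer neural network with fixed biases, a new activation function and other observations. arXiv:2604.07715.
- Makovoz, Y. (1996). Random approximants and neural networks. *J. Approx. Theory*.
- Mao, T., Siegel, J., Xu, J. (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. Preprint.
- Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*
- Matoušek, J. (1999). *Geometric Discrepancy*. Springer.
- Mulayoff, R., Michaeli, T., Soudry, D. (2021). The implicit bias of minima stability: a view from function space. *NeurIPS*.
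- Nacson, M. S., et al. (2023). The implicit bias of minima stability in multivariate shallow ReLU networks. *ICLR*.
- Parkinson, S., et al. (2024). Depth separation in norm-bounded infinite-width neural networks. *COLT*.
- Rahaman, N., et al. (2019). On the spectral bias of neural networks. *ICML*.
- Rothvoss, T. (2017). Constructive discrepancy minimization for convex sets. *SIAM J. Comput.*
- Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *JASA*.
- Siegel, J., Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*
- Velikanov, M., Yarotsky, D. (2021). Universal scaling laws in the gradient descent training of neural networks. arXiv:2105.00507.
- Wang, Y., Gu, Y. (2026). General frequency principle for linear approximation classes. arXiv:2610.41179.
- Wojtowytsch, S., E, W. (2020). Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. *IEEE Trans. Artif. Intell.*
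- Xu, Z.-Q. J., et al. (2019). Frequency principle: Fourier analysis sheds light on deep neural networks. Preprint.
- Zhang, S., Zhao, H., Zhong, Y., Zhou, H. (2023). Why shallow networks struggle with approximating and learning high frequency. Preprint.

## Appendix A. Sharpness bounds the variation of a step

Fix $P$. Let $\eta_j$ be its entry for $a_j$, and $P^{(j)}$ its block for $w_j$. Define

$$m_j(\theta)=\eta_j|w_j|^2+a_j^2\operatorname{tr}P^{(j)}$$

if $w_j$ is visible on $U$, and $m_j(\theta)=0$ otherwise. The next two lemmas use (1) only for the neurons that occur in them.

**Lemma 1.** $\sum_jm_j(\theta)\le S(\theta,P)/\alpha^2$.

*Proof.* For $h\in L^2(\mu)$,

$$\langle h,Kh\rangle=\sum_j\eta_j\Big(\int h\,\sigma(w_j\cdot x)\,d\mu\Big)^2+\sum_ja_j^2\Big|(P^{(j)})^{1/2}\int h\,s_{w_j}\,x\,d\mu\Big|^2 .$$

Take for $h$ the coordinate functions $x_1,\dots,x_d$ and add the results. Since $\sigma(w\cdot x)=s_w(x)\,w\cdot x$ and $\sum_k\|x_k\|^2\le1$,

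$$S(\theta,P)\ge\sum_j\Big(\eta_j|M_{w_j}w_j|^2+a_j^2\operatorname{tr}\big(P^{(j)}M_{w_j}^2\big)\Big).$$

Every term is nonnegative, and $M_{w_j}^2\succeq\alpha^2I$ for visible neurons. ∎

**Lemma 2.** *Let $\theta'=\theta-Pq$ and $e=q^\top Pq$. Then*

$$V_U(J_\theta Pq)\le\alpha^{-1}\sqrt{S(\theta,P)\,e}, \tag{4}$$

$$V_U(f_{\theta'}-f_\theta)\le\alpha^{-1}\sqrt{\big(S(\theta,P)+S(\theta',P)\big)\,e}. \tag{5}$$

*Proof.* Split $e=\sum_j(e_j^a+e_j^w)$ according to the blocks of $P$. The increments satisfy

$$|\Delta a_j|^2=\eta_je_j^a,\qquad |\Delta w_j|^2\le e_j^w\operatorname{tr}P^{(j)}. \tag{6}$$

Neuron $j$ contributes $s_{w_j}(x)\,x\cdot(\Delta a_j\,w_j+a_j\Delta w_j)$ to $-J_\theta Pq$. By (6), its variation on $U$ is at most $\sqrt{m_j(\theta)(e_j^a+e_j^w)}$. Cauchy–Schwarz and Lemma 1 give (4).

For (5), write $\sigma_w(x)=\sigma(w\cdot x)$ and drop the index $j$. We have $V_U(\sigma_w)\le|w|$, and $\sigma_w=0$ on $U$ if $w$ is invisible. Moreover,

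$$\sigma_{w'}(x)-\sigma_w(x)=\int_0^1s_{w+r\Delta w}(x)\,(\Delta w\cdot x)\,dr,$$

so $V_U(\sigma_{w'}-\sigma_w)\le|\Delta w|$. On $U$, the change $a'\sigma_{w'}-a\sigma_w$ equals

- $a'(\sigma_{w'}-\sigma_w)+\Delta a\,\sigma_w$ if both $w$ and $w'$ are visible;
- $a'(\sigma_{w'}-\sigma_w)$ if only $w'$ is visible;
- $a(\sigma_{w'}-\sigma_w)$ if only $w$ is visible;
- $0$ if neither is visible.

In each case (6) bounds its variation by $\sqrt{(m_j(\theta)+m_j(\theta'))(e_j^a+e_j^w)}$. Sum over $j$ and apply Lemma 1 at both $\theta$ and $\theta'$. ∎

**Proof of Proposition 1.** Summing (5) over the steps gives (2). A descending run has $\sum_te_t\le\Lambda\Phi_0$, so $\sum_t\sqrt{e_t}\le\sqrt{T\Lambda\Phi_0}$. This gives (3).

Along an absolutely continuous path, $\dot w\cdot x=0$ at almost every time at which $w\cdot x=0$. Hence $\dot f=J_\theta\dot\theta$ almost everywhere. For gradient flow it follows that $-\dot\Phi=\nabla\Phi^\top P\nabla\Phi$. By (4),

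$$V_U(f_T-f_0)\le\alpha^{-1}\int_0^T\sqrt{-S\dot\Phi}\,dt\le\alpha^{-1}\Big(\Phi_0\int_0^TS\,dt\Big)^{1/2}.\qquad∎$$

## Appendix B. The variation of a typical target

We use three standard facts.

1. *Packing lemma* (Haussler, 1995; Matoušek, 1999, Chapter 5). Suppose a set system has at most $Cm^D$ traces on any $m$ points. Under any probability measure, a subfamily whose pairwise symmetric differences have measure greater than $\delta\in(0,1]$ has at most $C'\delta^{-D}$ members. The version for general measures follows from the finite one by sampling.
2. *Šidák's inequality* (Šidák, 1967). The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
3. *Gaussian concentration.* A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The same holds for deviations below the mean.

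Let $\mathcal D_0=\{x_ks_w(x):1\le k\le d,\ w\in\mathbb R^d\}$. The sets $H_w=\{w\cdot x>0\}$ have $O(m^D)$ traces on $m$ points, since $m$ hyperplanes through the origin cut $\mathbb R^d$ into $O(m^D)$ faces. Also $\|x_ks_w-x_ks_{w'}\|_\nu^2\le\nu(H_w\triangle H_{w'})$. So for some $A=A(d)$,

$$\mathcal D_0\text{ has an $\varepsilon$-net in $L^2(\nu)$ of size at most }A\varepsilon^{-2D},\qquad0<\varepsilon\le1. \tag{7}$$

For $D=1$ this also follows directly, because each point enters and leaves $H_w$ once as $w$ rotates.

**Lemma 3.** *Let $\nu$ be any probability measure on the unit ball, and let $g$ be uniform on the unit sphere of an $N$-dimensional space $E\subset L^2(\nu)$. With probability at least $1-Ce^{-cN}$ there is $\psi\in E$ such that*

$$\|\psi-g\|_\nu\le\tfrac1{10},\qquad\sup_{\varphi\in\mathcal D}|\langle\psi,\varphi\rangle_\nu|\le CN^{-d/(2D)}.$$

*Proof.* Put $\delta=1/2500$. We may assume $\delta N\ge A$. Define $\varepsilon_0$ by $A\varepsilon_0^{-2D}=\delta N$, and let $\varepsilon_i=2^{-i}\varepsilon_0$. By (7) there are $\varepsilon_i$-nets $\mathcal N_i\subset\mathcal D_0$ with $|\mathcal N_i|\le4^{Di}\delta N$. For $i\ge1$, give each $\varphi\in\mathcal N_i$ a parent $\pi_i\varphi\in\mathcal N_{i-1}$ at distance at most $\varepsilon_{i-1}$.

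Let $E'$ be the subspace of $E$ orthogonal to $\mathcal N_0$. Its codimension is at most $\delta N$. Define $t_i>0$ by $e^{-t_i^2/2}=2^{-i}4^{-Di}$, and set

$$\mathcal C=\big\{\Psi\in E':\ |\langle\Psi,\varphi-\pi_i\varphi\rangle_\nu|\le t_i\varepsilon_{i-1}\ \text{ for all }i\ge1,\ \varphi\in\mathcal N_i\big\}.$$

Let $\Psi\in\mathcal C$. Following parents from any net point down to $\mathcal N_0$ gives

$$|\langle\Psi,\varphi\rangle_\nu|\le\sum_it_i\varepsilon_{i-1}\le C\varepsilon_0 .$$

By density this holds on $\mathcal D_0$. With an extra factor $\sqrt d$ it holds on $\mathcal D$.

Write $g=Z/\|Z\|_\nu$ with $Z$ standard Gaussian in $E$, and let $Z'$ be the projection of $Z$ on $E'$. Each slab of level $i$ has Gaussian measure at least $1-e^{-t_i^2/2}$. Šidák's inequality, together with $1-u\ge e^{-2u}$ for $0\le u\le\frac12$, gives

$$\Pr(Z'\in\mathcal C)\ge\prod_{i\ge1}\big(1-2^{-i}4^{-Di}\big)^{4^{Di}\delta N}\ge e^{-2\delta N}.$$

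The function $\operatorname{dist}(\cdot,\mathcal C)$ is 1-Lipschitz and vanishes at $Z'$ with at least this probability. By concentration its mean is at most $2\sqrt{\delta N}$. Applying concentration again, outside an event of probability $Ce^{-cN}$ we have

$$\operatorname{dist}(Z',\mathcal C)\le3\sqrt{\delta N},\qquad\|Z-Z'\|_\nu\le2\sqrt{\delta N},\qquad\|Z\|_\nu\ge0.9\sqrt N .$$

Let $\Psi$ be the point of $\mathcal C$ nearest to $Z'$, and put $\psi=\Psi/\|Z\|_\nu$. Then $\|\psi-g\|_\nu\le\sqrt{13\delta}/0.9<0.1$. The correlations of $\psi$ with $\mathcal D$ are at most $C\varepsilon_0N^{-1/2}\le CN^{-d/(2D)}$. ∎

**Proof of Theorem 2.** Work on the event of Lemma 3. Suppose that the projection of a function $f$ on $E$ is within $b/2$ of $bg$. Then $\langle f,\psi\rangle_\nu\ge0.9b-0.55b\ge b/3$. Since $\langle f,\psi\rangle_\nu\le V_U(f)\sup_{\mathcal D}|\langle\psi,\varphi\rangle_\nu|$, we obtain

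$$V_U(f)\ge c\,b\,N^{d/(2D)}. \tag{8}$$

Apply this to $f=f_T-f_0$. Part (a) follows from (3).

For GD, $e_t=\langle f_t-y,K_t(f_t-y)\rangle\le2\Lambda\Phi_t\le2\Lambda^2\Phi_0$. Part (b) then follows from (2). ∎

**Proof of Proposition 2.** Appendix A applies unchanged to the permitted runs, so we need only replace Lemma 3. We may assume $N$ is large. Write $\tilde x=(x,1)/\sqrt2$.

Partition the sphere into at most $\delta N/(d+1)$ cells of diameter at most $CN^{-1/D}$. Let $E'\subset E$ be the subspace orthogonal to all functions $\tilde x_k\mathbf 1_{\rm cell}$. Its codimension is at most $\delta N$.

The cells on which a given gate is not constant lie within $CN^{-1/D}$ of the boundary of a cap, so their total $\nu$-mass is at most $CN^{-1/D}$. Hence the projection of each $\tilde x_ks_w$ on $E'$ has norm at most $\varepsilon_0=CN^{-1/(2D)}$. By (7) in dimension $d+1$, these projections have covering numbers at most $C\varepsilon^{-2d}$.

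Dudley's entropy bound and concentration now give

$$\sup_{\varphi\in\mathcal D}|\langle Z',\varphi\rangle_\nu|\le C\varepsilon_0\sqrt{\log N}$$

with probability at least $1-1/N$. Take $\psi=Z'/\|Z\|_\nu$ and conclude as before. ∎

## Appendix C. Matching upper bounds

If $K=JJ^*$ has norm at most $1$, the inequality $\lambda(1-\lambda)^{2T}\le1/(2T)$ on $[0,1]$ gives, for every $\xi$,

$$\|(I-K)^Ty\|\le\|y-J\xi\|+|\xi|/\sqrt{2T}. \tag{9}$$

We transfer this estimate to networks by the lazy scaling of Chizat et al. (2019).

**Lemma 4.** *Suppose $f_{\theta^0}=0$, that $\mu(w_j\cdot x=0)=0$ for all neurons of $\theta^0$, and that $K=J_{\theta^0}J_{\theta^0}^*$ has norm at most $1$. Suppose $\|(I-K)^Ty\|<R$. Then for large $\tau$, plain GD from $\tau\theta^0$ with step size $\tau^{-2}$ reaches error below $R$ within $T$ stable descending steps.*

*Proof.* Write $\theta=\tau\theta^0+\xi/\tau$. The iteration becomes GD in $\xi$ with step size $1$ for the model $\tau^2f_{\theta^0+\xi/\tau^2}$, whose Jacobian is $J_{\theta^0+\xi/\tau^2}$. By dominated convergence this Jacobian tends to $J_{\theta^0}$, uniformly for bounded $\xi$. So the first $T$ iterates, with their sharpness, losses and values $e_t$, converge to those of the linear model.

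In the linear model $S\le1$, and with residual $r_t$,

$$\Phi_t-\Phi_{t+1}=\langle r_t,Kr_t\rangle-\tfrac12\|Kr_t\|^2\ge e_t/2 .$$

If some $e_t=0$, the linear run is constant from then on, and we stop there. All earlier steps satisfy the stability and descent inequalities strictly, because $\Lambda\ge3$. They therefore persist for large $\tau$. ∎

**Proof of the upper bound in Theorem 1.** We may assume that $V_\epsilon(y)$ is finite. It is positive because $V(f)\ge\|f\|$. Choose a finite sum $F=\sum_j(v_j\cdot x)s_{w_j}(x)$ with all $v_j\neq0$,

$$\|F-y\|\le\tfrac32\epsilon\|y\|,\qquad W:=\sum_j|v_j|\le2V_\epsilon(y).$$

We may take all $w_j\ne0$, since $s_0=\frac\gamma{1+\gamma}(s_w+s_{-w})$ almost everywhere for any $w\neq0$.

Rescale $w_j$ and choose $a_j>0$ so that $a_j^2=|w_j|^2=|v_j|/(4W)$. Let $\theta^0$ consist of the neurons $(a_j,w_j)$ and $(-a_j,w_j)$. Its output is zero, and $\operatorname{tr}K\le\sum_j4a_j^2=1$.

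Let $\xi$ move the two copies of $w_j$ by $\pm v_j/(2a_j)$. Then $J_{\theta^0}\xi=F$ and $|\xi|^2=2W^2$. By (9), the linear error is below $2\epsilon\|y\|$ once $T>4W^2/(\epsilon^2\|y\|^2)$. Apply Lemma 4. ∎

The next lemma is a version of the Radon transform embedding of Mao et al. (2024). We need it on the whole space, so we include the proof.

**Lemma 5.** *Let $G\in H^d(\mathbb R^D)$ be supported in the unit ball. Then, on all of $\mathbb R^D$, $G$ is an integral of half-space indicators against a signed measure of total mass at most $C\|G\|_{H^{d/2}}$.*

*Proof.* Fourier inversion in polar coordinates gives

$$G(z)=\int_{\mathbb S^{D-1}}F_u(u\cdot z)\,du,\qquad\widehat F_u(r)=c\,|r|^{D-1}\widehat G(ru).$$

For almost every $u$, the function $\widehat F_u$ is integrable, so $F_u$ vanishes at infinity. Whenever $F_u'$ is integrable we then have $F_u(s)=\int F_u'(s')\mathbf 1[s>s']\,ds'$. It suffices to bound $\int\|F_u'\|_{L^1}du$.

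By Cauchy–Schwarz, $\|F_u'\|_{L^1}\le C\|(1+|s|)F_u'\|_{L^2}$. Plancherel's theorem and polar coordinates then give

$$\Big(\int\|F_u'\|_{L^1}\,du\Big)^2\le C\int_{\mathbb R^D}\Big(|\omega|^{D+1}\big(|\widehat G|^2+|\nabla\widehat G|^2\big)+|\omega|^{D-1}|\widehat G|^2\Big)d\omega .$$

The right side is at most $C\|G\|_{H^{d/2}}^2$, because the support condition implies $\|z_kG\|_{H^{d/2}}\le C\|G\|_{H^{d/2}}$. ∎

**Proof of Theorem 3.** On $U$ we have $|x_d|\asymp1$. Hence

$$\mu(U)\asymp p\rho^D,\qquad\|g\|^2=\mu(U)\|g\|_\nu^2\asymp p\|G\|_{L^2}^2 .$$

*(a), lower bound.* If $\|f_T-g\|\le\frac12\|g\|$, then $\|f_T-g\|_\nu\le\frac12\|g\|_\nu$. Theorem 2(a) gives $T\ge c(\kappa\rho)^d/(p\rho^D)=c\rho\kappa^d/p$.

*(a), upper bound.* Let $\|g\|_\nu=1$. By interpolation between $L^2$ and $H^d$, the function $G(z_0+\rho\,\cdot)$ has $H^{d/2}$ norm at most $C(\kappa\rho)^{d/2}$. Apply Lemma 5 to it, and note that affine maps preserve half-spaces. For $w=(u,-s)$ we have, almost everywhere,

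$$|x_d|\,\mathbf 1[u\cdot z>s]=x_d\,\mathbf 1[w\cdot x>0]+\sigma(-x_d),$$

which has variation at most $2$. So $V(g)\le C(\kappa\rho)^{d/2}$. Theorem 1 with $\epsilon=\frac14$ gives $T_{1/2}(g)\le C(\kappa\rho)^d/\mu(U)$.

*(b).* Draw $w_1,\dots,w_m$ independently from $\mathcal N(0,I/d)$, and let $\theta^0$ consist of the pairs $(\pm1,w_j)/\sqrt{8m}$. As $m\to\infty$ its kernel converges almost surely in Hilbert–Schmidt norm. The limit has trace at most $\frac12$ and dominates $\frac14k_0$, where

$$k_0(x,x')=\frac{(x\cdot x')\,(\pi-\angle(x,x'))}{2\pi}.$$

On even spherical harmonics of degree $k$, the eigenvalue of $k_0$ is at least $c(1+k)^{-d}$ (Bach, 2017, Appendix D; Basri et al., 2019; Bietti & Mairal, 2019). The function $g$ is even and positively homogeneous. Its norm in the reproducing kernel Hilbert space of $k_0$ is therefore at most

$$C\|g\|_{H^{d/2}(\mathbb S^{d-1})}\le C\kappa^{d/2}\|G\|_{L^2}\le C\kappa^{d/2}p^{-1/2}\|g\| .$$

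By (9), the limiting linear model has error at most $\frac14\|g\|$ after $C\kappa^d/p$ steps. For large $m$ the error of the finite linear model is below $\frac12\|g\|$, and Lemma 4 applies. ∎

## Appendix D. Targets on the whole domain

**Proof of Corollary 1.** First let $y_0=0$. Put $e_t=\langle r_t,K_tr_t\rangle$, so that $e_t\le\|r_t\|^2-\|r_{t+1}\|^2$. By (4),

$$V_U(g-r_T)\le\alpha^{-1}\sum_t\sqrt{e_t}\le\alpha^{-1}\sqrt{T\mu(U)} .$$

For small $c$, (8) then forces $\|r_T\|_\nu>\frac12$ on the event of Lemma 3.

A general $y_0$ adds to $r_T$ a term independent of $g$. Since $\mathbb Eg=0$, this can only increase $\mathbb E\|r_T\|_\nu^2$. ∎

**Proof of Corollary 2.** Apply (9) to the limiting kernel above, approximating $y$ by its first $j$ bands. The error is at most $C2^{-js}+C2^{j(d/2-s)}/\sqrt t$. Choosing $2^j\asymp t^{1/d}$ gives the stated rate.

For the lower bound, apply Lemma 3 to each band, with $\nu$ uniform on the sphere. Band $j$ has dimension of order $2^{jD}$. By Borel–Cantelli, almost surely (8) holds for all large $j$. The norms of $L^2(\nu)$ and $L^2(\mu)$ are equivalent, so they define the same variation.

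We may assume $\beta<1$. Suppose $\Phi_t\le At^{-\beta}$ for $1\le t\le T$. Constants below do not depend on $T$ or on the run. Splitting (2) into dyadic time intervals and using the descent condition gives

$$V(f_T)\le C\sqrt{\Phi_0}+C\sum_{2^i\le T}\sqrt{2^i\,\Phi_{2^i}}\le CT^{(1-\beta)/2}.$$

On the other hand, $\|f_T-y\|_\nu\le C_1T^{-\beta/2}$. Let $j$ be the largest integer with $2^{-js}\ge2C_1T^{-\beta/2}$. For large $T$, (8) with $b=2^{-js}$ gives

$$V(f_T)\ge c\,2^{j(d/2-s)}\ge c\,T^{\beta d/(4s)-\beta/2}.$$

Since $\beta d/(4s)>\frac12$, the two estimates bound $T$. ∎

## Appendix E. The three-layer network: proof of Theorem 4

Write $\hat x=x/|x|$. The point $x=0$ can be ignored, since all functions involved vanish there. For $0<r\le1$ let

$$I(r)=\int_{\mathbb S^{d-1}}\sigma(v\cdot\hat x-1+r^2)\,dv,$$

where $dv$ is the uniform probability measure. This does not depend on $\hat x$, and $I(r)\ge cr^{d+1}$.

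Partition the sphere into $O(\delta^{-D})$ cells of diameter at most $\delta=c_0h^{d+2}$, where $c_0=c_0(d)$ is small. Let cell $i$ have measure $\omega_i$ and contain the point $v_i$.

The first layer consists of the units $\sigma(v_i\cdot x)$ and $\sigma(\pm x_k)$. Its span contains all linear functions, as well as

$$n(x)=I(1)^{-1}\sum_i\omega_i\,\sigma(v_i\cdot x),\qquad\text{which satisfies}\quad\big|n(x)-|x|\big|\le C\delta|x| .$$

The second layer computes

$$\varphi_i(x)=\frac{\omega_i\,\sigma\big(v_i\cdot x-(1-h^2)\,n(x)\big)}{(1+h/2)\,I(h)} .$$

The sum of the numerators differs from $I(h)|x|$ by at most $C\delta|x|\le\frac h2I(h)|x|$. Consequently

$$(1-h)|x|\le\sum_i\varphi_i(x)\le|x|. \tag{10}$$

Also, $\varphi_i(x)>0$ implies $v_i\cdot\hat x>1-2h^2$, that is, $|\hat x-v_i|<2h$.

Put $\mu_i=\int\varphi_i(x)|x|\,d\mu$ and discard the units with $\mu_i=0$. Rescale the others to $\varphi_i/\sqrt{\mu_i}$, and set the output weights to zero. The derivatives with respect to the hidden weights then vanish, so

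$$Ky=\sum_i\varphi_i\,\frac{\langle\varphi_i,y\rangle}{\mu_i}.$$

This kernel is symmetric and nonnegative, and $K|x|\le|x|$ by (10). Schur's test gives $\|K\|_{\rm op}\le1$. One GD step of size $1$ changes only the output weights. It yields exactly $f_1=Ky$, with $\Phi_0-\Phi_1\ge e_0/2$.

The coefficient $\langle\varphi_i,y\rangle/\mu_i$ is an average of $u$ over directions within $2h$ of $v_i$. Wherever $\varphi_i(x)>0$, it is therefore within $4h\operatorname{Lip}(u)$ of $u(\hat x)$. With (10) this gives, $\mu$-almost everywhere,

$$|Ky(x)-y(x)|\le h|y(x)|+4h\operatorname{Lip}(u).$$

It remains to ensure stability at $\theta_1$. Multiply both hidden weight matrices by $\tau$ and use step size $\tau^{-4}$. This leaves $f_1$, $e_0$ and the output layer's contribution to the kernel unchanged. At $\theta_1$ the output weights are $O(\tau^{-2})$, uniformly over $\|y\|\le1$. The hidden layers therefore contribute $O(\tau^{-6})$ to the sharpness. For $\tau$ large, depending only on $\mu$ and $h$, the step is stable. ∎
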